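# ESTIMATION OF THE HURST PARAMETER UNDER DEPENDENT AND ENDOGENOUS NOISE

Claude

*Autonomous unpublished manuscript*

A fractional Brownian motion with Hurst parameter $H\in(0,1)$ is sampled at equispaced points of $[0,1]$, with mesh $1/n$ and additive errors. The errors may be nonstationary, serially dependent and correlated with the signal, all in an unknown way. An exponent $s\ge0$ measures how fast the dependence decays.

We prove that the rate $n^{-1/(4H+2)}$ of Gloter and Hoffmann remains achievable if and only if $s\ge 1/(4H)$, and we find the min-max rate for every smaller $s$. A single estimator adapts to $s$. It loses nothing above the threshold. Below the threshold it loses a power of $\log\log n$, which we show to be unavoidable.

## 1. Introduction.

1.1. *Motivation.* Errors in high frequency records are seldom white, and they are often driven by the same shocks as the signal. Gloter and Hoffmann [4] identified $n^{-1/(4H+2)}$ as the optimal rate for recovering a Hurst parameter $H>1/2$ under uncorrelated errors, and they suggested that broader classes of noise could be treated. This paper determines how much dependence that rate tolerates, and what replaces it when the dependence is stronger.

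1.2. *Statistical model.* Let $B$ be a two-sided Brownian motion and
$$X_t=\sigma c_H\int_{\mathbb R}\big[(t-u)_+^{H-1/2}-(-u)_+^{H-1/2}\big]\,dB_u,\qquad t\in\mathbb R,\tag{1}$$
where $c_H>0$ is such that $\mathbb E(X_t-X_u)^2=\sigma^2|t-u|^{2H}$. With $t_i=i/n$, the data are
$$Y_i=X_{t_i}+\zeta_i,\qquad i=0,\dots,n.$$
In [4], $\zeta_i=a(X_{t_i})\xi_i$, where $a$ is bounded and smooth and the $\xi_i$ are martingale differences with unit conditional variance and bounded fourth moments. Here $\zeta_i$ is any sum of martingale differences located at times $i+l$, whose sizes are summable against $(1+|l|)^s$. The noise is called *exogenous* if it has this structure conditionally on $B$. It is called *endogenous* if the martingale differences may involve the increments of $B$.

1.3. *Results.* For every $H\in(0,1)$, the min-max rates are as follows.

| | $s\ge 1/(4H)$ | $0\le s<1/(4H)$ |
|---|---|---|
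| exogenous noise | $n^{-1/(4H+2)}$ | $n^{-(1+s)/(4H+3+2s)}$ |
| endogenous noise | $n^{-1/(4H+2)}$ | $n^{-(1+2s)/(4H+4+4s)}$ |

We also obtain the optimal rate for $\sigma$ and the exact cost of not knowing $s$. A by-product is that Theorem 1 of [4] needs one more hypothesis than is stated there; see Section 2.4.3.

## 2. Main results.

2.1. *Methodology.* Fix a rectangle with nonempty interior,
$$\mathcal D=[H_-,H_+]\times[\sigma_-,\sigma_+]\subset(0,1)\times(0,\infty).$$
A *model* $\mathbb P$ consists of a value $(H,\sigma)\in\mathcal D$ and a probability space carrying $B$ and the errors. It may depend on $n$. A rate $v_n$, which may depend on $H$, is *achievable* over a class $\mathcal P$ of models if some estimator satisfies
$$\lim_{x\to\infty}\limsup_{n\to\infty}\sup_{\mathbb P\in\mathcal P}\mathbb P\big(|\widehat H-H|\ge xv_n\big)=0.$$
It is a *lower rate* over $\mathcal P$ if, for some $c>0$,
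$$\liminf_{n\to\infty}\inf_{\widehat H}\sup_{\mathbb P\in\mathcal P}\mathbb P\big(|\widehat H-H|\ge cv_n\big)>0.$$
The same terms are used for $\sigma$.

2.2. *The estimation strategy.* Over a window of $m$ observations, the averaged noise has size $m^{-1/2}$ and the signal moves by $(m/n)^H$. We write throughout
$$\delta=m/n,\qquad \eta=m^{-1/2}\delta^{-H},$$
so that $\eta$ is the noise-to-signal ratio at scale $\delta$.

As in [4], we read $H$ off a ratio of energies at consecutive scales. Our energies are products of two filters with interlaced but separated supports. This removes the short-range autocovariance of the noise without estimating it. It also removes the discretization bias, for every $H$.

Correlation between signal and noise adds random terms to the energy, which scale as $\delta^{H-1/2-r}$ for $r=0,1,\dots$. We cancel them by combining several scales. The remaining relative error has order $\sqrt\delta+\eta^qm^{-s}$, with $q=2$ for exogenous noise and $q=1$ for endogenous noise. The rates follow by optimizing this subject to $\eta\lesssim1$.

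2.3. *Statement of the results.* Fix $\tau>0$. The following assumptions refer to one filtration $(\mathcal F_j)_{j\in\mathbb Z}$, which is part of the model.

**Assumption A($s$).** (i) We have $\zeta_i=\sum_{l\in\mathbb Z}\zeta_{i,l}$, where $\zeta_{i,l}$ is $\mathcal F_{i+l}$-measurable and $\mathbb E[\zeta_{i,l}\mid\mathcal F_{i+l-1}]=0$.

(ii) There are numbers $\theta_l\ge0$ with $\sum_l(1+|l|)^s\theta_l\le\tau$ such that either $\mathbb E[\zeta_{i,l}^2\mid\mathcal F_{i+l-1}]\le\theta_l^2$ for all $i,l$, or $\mathbb E\zeta_{i,l}^4\le\theta_l^4$ for all $i,l$.

**Assumption B.** One of the following holds.

(ex) The process $B$ is $\mathcal F_j$-measurable for every $j$.

(en) For every $j$, the increments of $B$ before $t_j$ are $\mathcal F_j$-measurable, and those after $t_j$ are independent of $\mathcal F_j$.

Let $\mathcal P_1(s)$ be the class of models satisfying A($s$) and B. Let $\mathcal P_2(s)\subset\mathcal P_1(s)$ consist of those satisfying (ex). For $q\in\{1,2\}$, set
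$$\nu=q+2s+2qH+1,\qquad \beta(H,s)=\min\Big\{\frac1{2H+1},\frac{q+2s}{\nu}\Big\},\qquad v_n=n^{-\beta(H,s)/2}.$$
The minimum equals $1/(2H+1)$ exactly when $4Hs\ge1$. Also, $\beta\ge1/(2H+2)$ in all cases.

**Theorem 1.** *Let $s\ge0$ and $q\in\{1,2\}$. Over $\mathcal P_q(s)$, the estimators of Section 3.2 achieve the rate $v_n$ for $H$ and the rate $v_n\log n$ for $\sigma$.*

**Theorem 2.** *Over $\mathcal P_q(s)$, $v_n$ is a lower rate for $H$ and $v_n\log n$ is a lower rate for $\sigma$.*

For $4Hs<1$, define
$$\bar v_n=v_n\,(\log\log n)^{(\nu-1)/(2\nu)}.$$
In the next statement, the suprema in Section 2.1 also run over $s$.

**Theorem 3.** (i) *The estimator of Section 3.3 depends on none of $s,q,\tau$. It achieves the rate $n^{-1/(4H+2)}$ over all $s$ and $\mathbb P\in\mathcal P_q(s)$ with $4Hs\ge1$. For each $\epsilon>0$, it achieves the rate $\bar v_n$ over all $s$ and $\mathbb P\in\mathcal P_q(s)$ with $4Hs\le1-\epsilon$.*

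(ii) *If $0\le s_-<s_+<1/(4H_+)$, then $\bar v_n$ is a lower rate over all $s\in[s_-,s_+]$ and $\mathbb P\in\mathcal P_q(s)$.*

The proofs also settle the case where nothing is assumed about the link between noise and signal. Let $\mathcal P_{\rm cov}$ be the class of models such that $\mathbb E(\sum_ic_i\zeta_i)^2\le\tau^2\sum_ic_i^2$ for all real numbers $c_i$.

**Corollary 1.** *The rate $n^{-1/(4H+4)}$ is achievable over $\mathcal P_{\rm cov}$. It is a lower rate already over the models in which each $\zeta_i$ is $\mathcal N(0,\tau^2/9)$ and independent of $(X_t,t\le t_i;\ \zeta_j,j<i)$.*

2.4. *Discussion.*

2.4.1. *About the rates.* The rectangle $\mathcal D$ may be arbitrarily small, so the lower bounds are local and the threshold $1/(4H)$ is sharp at every $H$. In the range $H>1/2$ of [4], $s=1/2$ is always enough. The results concern rates only: we do not identify optimal constants, and the estimators are not tuned for moderate $n$.

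2.4.2. *About the assumptions.* Assumption A is a weighted, two-sided form of Hannan's projective condition [5]; see also Wu [13]. With a suitable $\tau$, it covers the following cases.

- The model $\zeta_i=a(X_{t_i})\xi_i$ of [4], under either alternative of Assumption B, for every $s$. The function $a$ need only be bounded and measurable, and no fourth moment is required.
- Errors built from the shocks of the signal, such as $\xi_i=\sqrt n(B_{t_{i+1}}-B_{t_i})$ in that model.
- Linear processes $\zeta_i=\sum_l\alpha_l\varepsilon_{i+l}$ with $\sum_l(1+|l|)^s|\alpha_l|<\infty$. The martingale differences $\varepsilon_j$, of bounded conditional variance, may be correlated with $B_{t_j}-B_{t_{j-1}}$. That correlation may vary unpredictably with time.

2.4.3. *About Theorem 1 of [4].* Assumption A of [4] asks only that $X$ be adapted to a filtration for which the errors are martingale differences. The two models behind the lower bound of Corollary 1 satisfy it, with $a$ constant and the filtration $\sigma(X_u,u\le t;\ \zeta_j,t_{j+1}\le t)$. Their parameter values differ, so they can belong to a single family of laws. Hence the rate $n^{-1/(4H+2)}$ is not achievable under that assumption alone.

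The step concerned is the bound on $r^{(5)}_{j,n}$ in Section 4.3 of [4]. A martingale difference can be correlated with future increments of $X$, so that term need not be centered. By Theorem 1, either alternative in our Assumption B restores the rate.

2.4.4. *Earlier work.* For i.i.d. Gaussian noise independent of $X$, Szymanski [11] extended the rate and its optimality to all $H\in(0,1)$, with a central limit theorem. Szymanski and Takabatake [12] proved local asymptotic normality and efficiency for independent Gaussian moving average noise of known spectral shape. Chen et al. [1] obtained consistency with random volatilities and independent non-Gaussian errors. These works do not treat unknown serial dependence or correlation with the signal.

The closest antecedent of our upper bound is due to Chong, Delerue and Mies [2]. They study the sum of a Brownian motion and an instantaneously correlated fractional process. They show that the correlation creates an extra power law, and they remove the resulting bias by extrapolation across dyadic lags with an estimated exponent. We borrow this idea. For long time series, Hurvich, Moulines and Soulier [6] account for a similar term in a local Whittle contrast.

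Our filters are related to pre-averaging [7] and to the disjoint increments of Li and Linton [9]. The selection rule is Lepski's [8], and penalties in $\log\log n$ are familiar from adaptive testing [10]. Hiding a change of exponent in a nuisance part of the covariance is a classical route to lower bounds [3].

2.5. *Organization of the paper.* Section 3 defines the estimators and Section 4 analyzes the energies. The upper bounds are proved in Section 5. Section 6 derives the lower bounds from a Gaussian construction, which is carried out in Section 7.

## 3. Construction of the estimators.

3.1. *The energies.* Fix a smooth function $\varphi\ge0$ supported in $[0,1/2]$, with integral one, and let
$$\psi(u)=\varphi(u)-2\varphi(u-2)+\varphi(u-4).$$
For $N=\lfloor n/2\rfloor$ and an integer $m\le n/11$, put
$$D_k=\frac1m\sum_i\psi\Big(\frac{i-k}m\Big)Y_i,\qquad Q_m=\frac1N\sum_{k=0}^{N-1}D_kD_{k+m}.$$
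We take $n$ large enough for all the energies below to be defined.

Let $\mathsf h(x_0,x_1)$ be the projection of $\frac12\log_2(x_1/x_0)$ onto $[H_-,H_+]$. If the logarithm is undefined, let it equal $H_-$. The pilot estimator is
$$\widetilde H=\mathsf h(Q_m,Q_{2m}),\qquad m=\lfloor n^{3/4}\rfloor.$$

3.2. *Cancelling the cross terms.* Let $M=\lceil1/(4H_-)\rceil$ and
$$P(z)=\prod_{r=0}^{M-1}\big(z-2^{\widetilde H-1/2-r}\big)^5=\sum_{p=0}^{5M}\pi_pz^p.$$
Define
$$\widetilde Q_m=\sum_{p=0}^{5M}\pi_pQ_{2^pm},\qquad \widehat H_m=\mathsf h(\widetilde Q_m,\widetilde Q_{2m}).$$
Let $\widehat m$ be the largest power of two not exceeding $n^{1-\beta(\widetilde H,s)}$. The estimators of Theorem 1 are
$$\widehat H=\widehat H_{\widehat m},\qquad \widehat\sigma^2=\bigg|\frac{\widetilde Q_{\widehat m}}{\kappa(\widehat H)\,P(2^{2\widehat H})\,(\widehat m/n)^{2\widehat H}}\bigg|,$$
where $\kappa$ is given by (6) below. We set $\widehat\sigma=1$ if the denominator vanishes.

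3.3. *Adaptive choice of the scale.* Let $m_0$ be the largest power of two not exceeding $n^{2\widetilde H/(2\widetilde H+1)}$. Put $m_j=2^jm_0$, and let $J$ be the last index with $m_J\le n^{3/4}$. Set
$$\lambda_j=A\sqrt{(m_j/n)\log(j+2)},$$
where $A$ is a large enough constant depending only on $\mathcal D$ and $\varphi$. The estimator of Theorem 3 is $\widehat H_{m_{\hat\jmath}}$, where
$$\hat\jmath=\min\big\{0\le j\le J:\ |\widehat H_{m_j}-\widehat H_{m_{j'}}|\le2\lambda_{j'}\text{ for all }j<j'\le J\big\}.$$

## 4. The behavior of the energy levels.

In Sections 4 and 5, constants depend only on $\mathcal D$, $\varphi$ and $\tau$. The classes decrease with $s$, and $\beta$ does not depend on $s$ once $s\ge M$. We may therefore assume $s\le M$.

Call an integer $m$ *admissible* if $\frac14n^{2H/(2H+1)}\le m\le n^{3/4}$. In that case $\eta\le C$. We shall use the identities
$$m^{-1/2}=\eta\delta^H,\qquad n^{-1/2}=\eta\sqrt\delta\,\delta^H,\qquad \eta^qm^{-s}=\sqrt\delta\,\big(n^{q+2s}\delta^\nu\big)^{-1/2}.\tag{2}$$
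Write $D_k=d_k+e_k$ for the contributions of $X$ and $\zeta$. Let $Q^X_m$ be the energy computed from the $d_k$ alone. In both propositions, $m$ is admissible and $0\le p\le5M+1$.

**Proposition 1.** *The function $\kappa$ is smooth and positive on $(0,1)$, and*
$$\delta^{-2H}Q^X_{2^pm}=\sigma^2\kappa(H)2^{2Hp}+\sqrt\delta\,Z_{m,p}.$$
*Here $\mathbb E|Z_{m,p}|\le C$ and $\mathbb P(|Z_{m,p}|>x)\le Ce^{-cx^2}$ for $0\le x\le n^{1/10}$, with constants free of $\tau$.*

**Proposition 2.** *Let $\mathbb P\in\mathcal P_q(s)$. There are random variables $R_0,\dots,R_{M-1}$, not depending on $p$, such that $\mathbb E|R_r|\le C$ and*
$$\mathbb E\Big|\delta^{-2H}\big(Q_{2^pm}-Q^X_{2^pm}\big)-\eta\sum_{r<M}R_r2^{(H-1/2-r)p}\Big|\le C\big(\eta\sqrt\delta+\eta^qm^{-s}\big).\tag{3}$$
*Moreover $\mathcal P_q(s)\subset\mathcal P_{\rm cov}$, and on $\mathcal P_{\rm cov}$ the bound (3) holds with $R_r=0$, $q=1$ and $s=0$.*

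4.1. *The kernel.* For $l\in\mathbb Z$, let
$$k_m(l)=\frac1m\sum_i\psi\Big(\frac im\Big)\psi\Big(\frac{i+l-m}m\Big),\qquad K_m(l)=k_m(l)+k_m(-l).$$
The supports of $\psi$ and $\psi(\cdot-1)$ are at distance at least $1/2$ from each other. Hence $K_m(l)=0$ unless $m/2\le|l|\le11m/2$. Since $\sum_i\psi(i/m)=0$, we also have $\sum_lK_m(l)=0$.

Let $\phi(v)=\int\varphi(u)\varphi(u+v)\,du$. This is an even probability density supported in $[-1/2,1/2]$. Replacing the sum in $k_m$ by an integral and expanding $\psi$, we find that the continuous counterpart of $K_m$ on $v=l/m>0$ is
$$K(v)=2\phi(v-1)-3\phi(v-3)+\phi(v-5).\tag{4}$$

By Poisson summation, Riemann sums of smooth compactly supported functions converge faster than any power of $m$. We apply this first to $k_m(l)$, and then to $K(v)v^\alpha$, which is smooth because $K$ vanishes near $0$. An admissible $m$ exceeds a fixed positive power of $n$. Therefore, uniformly for bounded $\alpha$,
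$$\frac1m\sum_{l>0}K_m(l)\Big(\frac lm\Big)^\alpha=\mu(\alpha)+O(n^{-1}),\qquad \mu(\alpha)=\int_0^\infty K(v)v^\alpha\,dv.\tag{5}$$
We define
$$\kappa(H)=-\tfrac12\mu(2H).\tag{6}$$

From (4), $\mu(0)=\mu(2)=0$. Let $\ell$ be the affine function that agrees with $w\mapsto w^H$ at $w=4$ and $w=16$. By strict concavity, $v^{2H}-\ell(v^2)$ is positive on $(2,4)$, where $K\le0$. It is negative outside $[2,4]$, where $K\ge0$. Thus
$$\mu(2H)=\int_0^\infty K(v)\big(v^{2H}-\ell(v^2)\big)\,dv<0,$$
and $\kappa(H)>0$.

4.2. *Proof of Proposition 1.* We take $p=0$, since other values of $p$ only change the constants. The filters annihilate constants, so (5) gives
$$\mathbb EQ_m^X=-\frac{\sigma^2}{2m}\sum_lk_m(l)\Big|\frac ln\Big|^{2H}=\sigma^2\delta^{2H}\big(\kappa(H)+O(n^{-1})\big).$$

Each $d_k$ is a combination, with weights of bounded total mass, of second differences of $X$ with step $2\delta$. The covariance of two such differences is a fourth difference of $|t|^{2H}$. Hence
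$$|\operatorname{Cov}(d_k,d_{k'})|\le C\delta^{2H}\big(1+|k-k'|/m\big)^{2H-4}.$$
The covariance matrix of $(d_k)_{0\le k<N+m}$ therefore has operator norm at most $Cm\delta^{2H}$. Its squared Hilbert–Schmidt norm is at most $Cnm\delta^{4H}$.

Now $NQ_m^X$ is a quadratic form in the $d_k$ whose matrix has norm at most one. It follows that $Q_m^X-\mathbb EQ_m^X=\sum_k\omega_k(g_k^2-1)$, where the $g_k$ are i.i.d. standard Gaussian and
$$\max_k|\omega_k|\le C\delta^{2H+1},\qquad \sum_k\omega_k^2\le C\delta^{4H+1}.$$
This gives the moment bound. By Bernstein's inequality, the sum exceeds $x\delta^{2H+1/2}$ in absolute value with probability at most $2\exp(-c\min\{x^2,x\delta^{-1/2}\})$. Since $\delta\le Cn^{-1/4}$, the tail bound follows. $\square$

4.3. *Proof of Proposition 2.*

*Step 1: martingale bounds.* Let $\|\cdot\|_*$ be the $L^2$ norm under the first alternative of A(ii), and the $L^4$ norm under the second. For fixed $l$, the sequence $(\zeta_{i,l})_i$ consists of martingale differences. So, for $\mathcal F_{i+l-1}$-measurable $U_i$ and deterministic $c_i$,
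$$\Big\|\sum_iU_i\zeta_{i,l}\Big\|_2^2\le\theta_l^2\sum_i\|U_i\|_*^2,\qquad \Big\|\sum_ic_i\zeta_{i,l}\Big\|_*^2\le C\theta_l^2\sum_ic_i^2.\tag{7}$$
In the $L^4$ case, the second bound uses the inequalities of Burkholder and Minkowski. Taking $U_i=c_i$, then square roots, and summing over $l$ shows that $\mathcal P_q(s)\subset\mathcal P_{\rm cov}$.

On $\mathcal P_{\rm cov}$ we have $\|e_k\|_2\le C\eta\delta^H$ and $\|d_k\|_2\le C\delta^H$. The Cauchy–Schwarz inequality then proves the last assertion of the proposition.

Now let $\mathbb P\in\mathcal P_q(s)$, and set
$$\Lambda=\{l:1+|l|\le m/4\},\qquad \zeta_i^\flat=\sum_{l\in\Lambda}\zeta_{i,l}.$$
Let $e_k^\flat$ be computed from $\zeta^\flat$. Since $\sum_{l\notin\Lambda}\theta_l\le Cm^{-s}$, (7) gives
$$\|e_k^\flat\|_2\le C\eta\delta^H,\qquad \|e_k-e_k^\flat\|_2\le C\eta\delta^Hm^{-s}.\tag{8}$$
We write the remaining steps for $p=0$. They apply equally to $(2^pm,2^p\delta)$, *with the same set* $\Lambda$.

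*Step 2: the noise term.* By (8), replacing $e$ by $e^\flat$ in $N^{-1}\sum_ke_ke_{k+m}$ costs at most $C\eta^2m^{-s}\delta^{2H}$ in $L^1$. Next,
$$\frac1N\sum_ke^\flat_ke^\flat_{k+m}=\sum_{l,l'\in\Lambda}\sum_{i,i'}A_{ii'}\zeta_{i,l}\zeta_{i',l'}.$$
Here $|A_{ii'}|\le C/(nm)$, and $A_{ii'}=0$ unless $m/2\le|i-i'|\le11m/2$. In particular, $\sum A_{ii'}^2\le C/(nm)$.

If $A_{ii'}\ne0$ and $i<i'$, then $i+l<i'+l'$. So $U_{i'}=\sum_{i<i'}A_{ii'}\zeta_{i,l}$ is $\mathcal F_{i'+l'-1}$-measurable. The two bounds in (7) show that the part $i<i'$ has $L^2$ norm at most $C\theta_l\theta_{l'}(nm)^{-1/2}$. The part $i>i'$ is treated symmetrically. Since $(nm)^{-1/2}=\eta^2\sqrt\delta\,\delta^{2H}$, we obtain
$$\mathbb E\Big|\frac1N\sum_ke_ke_{k+m}\Big|\le C\eta^2\big(\sqrt\delta+m^{-s}\big)\delta^{2H}.$$
It remains to study
$$\Gamma=\frac1N\sum_{k=0}^{N-1}(e_kd_{k+m}+d_ke_{k+m}).$$

*Step 3: the cross term under* (ex). We have $\Gamma=\sum_iU_i\zeta_i$, where each $U_i$ is a Gaussian functional of $B$ with $\|U_i\|_*\le C\delta^H/n$. By (7),
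$$\|\Gamma\|_2\le C\delta^Hn^{-1/2}=C\eta\sqrt\delta\,\delta^{2H}.$$
Together with Step 2 and $\eta\le C$, this proves (3) with $R_r=0$.

*Step 4: the cross term under* (en). Here $q=1$. By (8), replacing $e$ by $e^\flat$ in $\Gamma$ costs at most $C\eta m^{-s}\delta^{2H}$ in $L^1$.

Next, replace $\zeta_i^\flat$ by $\zeta_i^\flat1_{\{0\le i<N\}}$ and let $k$ run over $\mathbb Z$. This affects only $O(m)$ summands, each of $L^1$ norm at most $C\eta\delta^{2H}$. The cost is therefore at most $C\eta\delta\,\delta^{2H}$. After these changes, $\Gamma$ becomes
$$\Gamma^\circ=\frac1N\sum_{i=0}^{N-1}\zeta_i^\flat G_i,\qquad G_i=\frac1m\sum_jK_m(j)X_{t_{i+j}}.$$
Since $\sum_jK_m(j)=0$, we have $\|G_i\|_2\le C\delta^H$. For the same reason, (1) gives $G_i=\int g(u-t_i)\,dB_u$, with
$$g(v)=\frac{\sigma c_H}m\sum_jK_m(j)\,(j/n-v)_+^{H-1/2}.$$
Fix $l\in\Lambda$. Split $G_i=U_i+W_i+V_i$ by integrating over $(-\infty,t_{i+l-1}]$, $(t_{i+l-1},t_{i+l}]$ and $(t_{i+l},\infty)$, respectively.

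The variable $U_i$ is Gaussian and $\mathcal F_{i+l-1}$-measurable. By (7), $N^{-1}\sum_i\zeta_{i,l}U_i$ has $L^2$ norm at most $C\theta_l\delta^Hn^{-1/2}$.

The same bound holds with $V_i$ in place of $U_i$. Indeed, $V_i$ is independent of $\zeta_{i,l}$, and the products $\zeta_{i,l}V_i$ are orthogonal. To check orthogonality for $i<i'$, write $V_i=V'+V''$ by cutting at $t_{i'+l}$. The pair $(V'',V_{i'})$ is centered and independent of $\mathcal F_{i'+l}$, so
$$\mathbb E[\zeta_{i,l}\zeta_{i',l}V_iV_{i'}]=\mathbb E[\zeta_{i,l}\zeta_{i',l}V']\,\mathbb E[V_{i'}]+\mathbb E[\zeta_{i,l}\zeta_{i',l}]\,\mathbb E[V''V_{i'}]=0.$$
Summed over $l$, these two parts contribute at most $C\eta\sqrt\delta\,\delta^{2H}$.

The variable $W_i$ involves $g(v)$ only for $|v|\le(1+|l|)/n\le\delta/4$. For such $v$, only the indices $j\ge m/2$ contribute to $g$, and $j/n-v\ge\delta/4$. Taylor's formula and (5) yield
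$$g(v)=\sum_{r<M}b_r\delta^{H-1/2-r}v^r+O\Big(\delta^{H-1/2}\big[(|v|/\delta)^M+n^{-1}\big]\Big),\tag{9}$$
where
$$b_r=\sigma c_H(-1)^r\binom{H-1/2}{r}\mu(H-1/2-r)$$
does not depend on the scale.

By Cauchy–Schwarz and $s\le M$, the remainder in (9) contributes to $\Gamma^\circ$, in $L^1$, at most
$$Cn^{-1/2}\delta^{H-1/2}\sum_{l\in\Lambda}\theta_l\Big[\Big(\frac{1+|l|}m\Big)^M+\frac1n\Big]\le C\eta\delta^{2H}\big(m^{-s}+n^{-1}\big).$$
The polynomial part contributes $\sum_{r<M}b_r\delta^{H-1/2-r}\rho_r$, where
$$\rho_r=\sum_{l\in\Lambda}\frac1N\sum_{i=0}^{N-1}\zeta_{i,l}\int_{t_{i+l-1}}^{t_{i+l}}(u-t_i)^r\,dB_u,\qquad \mathbb E|\rho_r|\le\tau n^{-1/2}\delta^r.$$
At scale $2^pm$, the variables $\rho_r$ are the same and the factor in front is $b_r(2^p\delta)^{H-1/2-r}$. Thus (3) holds with $R_r=b_r\sqrt n\,\delta^{-r}\rho_r$. $\square$

## 5. Proof of the upper bounds.

5.1. *The error at a fixed scale.* Suppose that $x_0=y+\epsilon_0$ and $x_1=2^{2H}y+\epsilon_1$, with $y$ in a fixed compact subset of $(0,\infty)$. Then
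$$|\mathsf h(x_0,x_1)-H|\le C(|\epsilon_0|+|\epsilon_1|).\tag{10}$$
For small $\epsilon_0,\epsilon_1$ this follows from the mean value theorem. Otherwise it holds because the left side is at most one.

At the pilot scale, $\sqrt\delta+\eta\le Cn^{-1/8}$. Proposition 1, the last assertion of Proposition 2 and (10) give $\mathbb E|\widetilde H-H|\le Cn^{-1/8}$. So the event
$$\Omega_n=\{|\widetilde H-H|\le n^{-1/10}\}$$
has probability tending to one, uniformly over $\mathcal P_{\rm cov}$.

**Proposition 3.** *Let $m$ be admissible and $Z_m^*=\max_p|Z_{m,p}|$. On $\Omega_n$,*
$$|\widehat H_m-H|\le C_0\big(\sqrt\delta\,Z^*_m+\mathcal E_m\big),\qquad\text{where}\quad \mathbb E\mathcal E_m\le C\big(\eta\sqrt\delta+\eta^qm^{-s}\big),$$
*and $C_0$ depends only on $\mathcal D$ and $\varphi$. This holds on $\mathcal P_q(s)$, and on $\mathcal P_{\rm cov}$ with $q=1$, $s=0$.*

*Proof.* The coefficients $\pi_p$ are bounded. On $\Omega_n$ and for large $n$, we have
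$$P(2^{2H})\ge c>0,\qquad |P(2^{H-1/2-r})|\le Cn^{-1/2}\quad(r<M).$$
The first bound holds because $2H-(\widetilde H-1/2-r)\ge1/4$. The second holds because the roots of $P$ have multiplicity five.

Let $\mathcal E_m$ be the sum over $p$ of the absolute values in (3), plus $\eta n^{-1/2}\sum_r|R_r|$. Its expectation has the stated order. Propositions 1 and 2 give, for $e=0,1$,
$$\big|\delta^{-2H}\widetilde Q_{2^em}-\sigma^2\kappa(H)P(2^{2H})2^{2He}\big|\le C\big(\sqrt\delta\,Z_m^*+\mathcal E_m\big),\tag{11}$$
with $C$ free of $\tau$. We conclude by (10). $\square$

5.2. *Proof of Theorem 1.* The exponent $\beta$ is Lipschitz in $H$. Hence, on $\Omega_n$ and for large $n$, $\widehat m$ is one of the at most four powers of two in $[n^{1-\beta(H,s)}/4,\,2n^{1-\beta(H,s)}]$.

These values are deterministic and admissible. By (2), each satisfies $\eta^qm^{-s}\le C\sqrt\delta\le Cv_n$. Proposition 3 then gives $\mathbb E[|\widehat H-H|1_{\Omega_n}]\le Cv_n$, which proves the claim for $H$.

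For $\sigma$, use (11) with $e=0$. Replacing $H$ by $\widehat H$ in $\kappa(H)P(2^{2H})\delta^{2H}$ causes a relative error of order $v_n\log n$, uniformly in probability. This proves the theorem.

The same argument on $\mathcal P_{\rm cov}$, with $q=1$ and $s=0$, proves the upper bound of Corollary 1. $\square$

5.3. *Proof of Theorem 3*(i). On $\Omega_n$, $m_0$ takes at most four deterministic values, all admissible and of order $n^{2H/(2H+1)}$. By a union bound we may treat $m_0$ as fixed. Choose an index $j_0$ as follows.

- If $4Hs\ge1$, take $j_0=0$. Then $\lambda_{j_0}\asymp n^{-1/(4H+2)}$.
- If $4Hs\le1-\epsilon$, take $j_0$ with $m_{j_0}/n\asymp n^{-\beta}(\log\log n)^{-1/\nu}$. Then $j_0\asymp\log n$ and $\lambda_{j_0}\asymp\bar v_n$.

In both cases, (2) shows that $\eta^qm^{-s}\le C\lambda_{j_0}$ at $m=m_{j_0}$. Each doubling of $m$ divides $\eta$ by at least $\sqrt2$. Therefore
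$$\mathbb E\mathcal E_{m_j}\le C2^{-(j-j_0)/2}\lambda_j,\qquad j_0\le j\le J.$$
By Proposition 1, if $A$ is large enough, then
$$\mathbb P\big(C_0\sqrt{m_j/n}\,Z^*_{m_j}>\lambda_j/2\big)\le C(j+2)^{-2}.$$

Fix an integer $k\ge1$ and let $j_1=j_0+k$. For large $n$ we have $j_1\le J$, because $\beta\ge1/(2H_++2)>1/4$. Proposition 3 and Markov's inequality give
$$\mathbb P\big(\Omega_n,\ |\widehat H_{m_j}-H|>\lambda_j\text{ for some }j_1\le j\le J\big)\le C/k.$$
On the rest of $\Omega_n$, the index $j_1$ satisfies the condition defining $\hat\jmath$, since $\lambda_j$ increases with $j$. Thus $\hat\jmath\le j_1$ and
$$|\widehat H_{m_{\hat\jmath}}-H|\le3\lambda_{j_1}\le C_k\lambda_{j_0}.$$
Letting $n\to\infty$ and then $k\to\infty$ completes the proof. $\square$

## 6. Proof of the lower bounds.

6.1. *Preliminaries.* After rescaling the data and $\mathcal D$, we may assume $\tau=3$. Fix an interior point $(H_1,\sigma_1)$ of $\mathcal D$. Let $\mathbb P_1$ be the model with this parameter and i.i.d. $\mathcal N(0,1)$ errors independent of $B$. It belongs to every class $\mathcal P_q(s)$.

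Let $\delta$ and $\Delta$ satisfy
$$n^{-1/(2H_1+1)}\le\delta\le n^{-1/(2H_1+2)},\qquad 0<\Delta\le\delta^{1/3}.$$
Put $m=n\delta$, $\eta=m^{-1/2}\delta^{-H_1}$ and
$$H_0=H_1-\Delta,\qquad \sigma_0=\sigma_1\delta^\Delta.$$
For large $n$, $(H_0,\sigma_0)\in\mathcal D$. We write $\mathrm{KL}$ for the Kullback–Leibler divergence between laws of the data.

**Proposition 4.** *There are constants $\epsilon_0,C>0$ such that the following holds for large $n$, uniformly in $\delta,\Delta,s$. Suppose that either*

(a) *$s\le M$ and $\Delta\le\epsilon_0\eta^qm^{-s}$, or*

(b) *$\delta=n^{-1/(2H_1+1)}$.*

*Then there is a model $\mathbb P_0\in\mathcal P_q(s)$ with parameter $(H_0,\sigma_0)$ such that*
$$\mathrm{KL}(\mathbb P_0,\mathbb P_1)\le C\Delta^2/\delta.$$
*In case* (a) *with $q=1$, each $\zeta_i$ is $\mathcal N(0,1)$ and independent of $(X_t,t\le t_i;\ \zeta_j,j<i)$ under $\mathbb P_0$.*

6.2. *Proof of Theorem 2.* Take $\delta=n^{-\beta(H_1,s)}$ and $\Delta=\epsilon\sqrt\delta$, with $\epsilon\le\epsilon_0$. If $4H_1s<1$, then (a) holds by (2). Otherwise (b) holds.

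For small $\epsilon$, Pinsker's inequality shows that $\mathbb P_0$ and $\mathbb P_1$ differ by at most $1/2$ on every event determined by the data. The events $\{|\widehat H-H_e|<\Delta/2\}$, $e=0,1$, are disjoint. Hence
$$\mathbb P_0(|\widehat H-H_0|\ge\Delta/2)+\mathbb P_1(|\widehat H-H_1|\ge\Delta/2)\ge1/2.$$
Since $\Delta\log n\to0$, the values of $v_n$ at $H_0$ and $H_1$ are both of order $\Delta$. This proves the claim for $H$. The claim for $\sigma$ follows in the same way from $\sigma_1-\sigma_0\asymp\Delta\log n$.

The case $q=1$, $s=0$ gives the lower bound of Corollary 1. $\square$

6.3. *Proof of Theorem 3*(ii). Let $L=\log\log n$. For $s\in[s_-,s_+]$, compute $\beta$ and $\nu$ at $H_1$, and take
$$\delta_s=n^{-\beta}L^{-1/\nu},\qquad \Delta_s=\epsilon\sqrt{\delta_sL}=\epsilon\bar v_n,\qquad \epsilon\le\epsilon_0.$$
For large $n$, these values lie in the range of Section 6.1, and (a) holds by (2). We obtain models $\mathbb P^{(s)}\in\mathcal P_q(s)$ with Hurst parameter $H_1-\Delta_s$ and
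$$\mathrm{KL}(\mathbb P^{(s)},\mathbb P_1)\le C\epsilon^2L.$$

The exponent $\beta$ is continuous and strictly increasing on $[s_-,s_+]$. So we can select $I\ge c\log n$ values of $s$ whose $\Delta_s$ form a geometric progression of ratio $4$. For any estimator, the corresponding events
$$E_s=\{|\widehat H-(H_1-\Delta_s)|<\Delta_s/2\}$$
are disjoint. One of them therefore has $\mathbb P_1(E_s)\le1/I$. For that $s$, the data processing inequality gives
$$\mathbb P^{(s)}(E_s)\log I-\log2\le\mathrm{KL}(\mathbb P^{(s)},\mathbb P_1)\le C\epsilon^2L.$$
Since $\log I\ge L-C$, we get $\mathbb P^{(s)}(E_s)\le1/2$ for small $\epsilon$ and large $n$. Finally, $\bar v_n$ has the same order at $H_1-\Delta_s$ as at $H_1$. $\square$

## 7. Proof of Proposition 4.

Write $H=H_0$. Since $\Delta\log n\to0$, replacing $H_1$ by $H$ in a power of $n$, or of any $r\in[1/(2n),4]$, changes it by a bounded factor. We do so without further mention.

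For $e=0,1$, let $\Sigma_e$ be the covariance matrix of the data under $(H_e,\sigma_e)$, with i.i.d. $\mathcal N(0,1)$ errors independent of $B$. Then
$$(\Sigma_1-\Sigma_0)_{ij}=F(t_i)+F(t_j)-F(t_i-t_j),\qquad F(u)=\frac{\sigma_0^2}2|u|^{2H}\big[(|u|/\delta)^{2\Delta}-1\big].\tag{12}$$
We split $F=T+S$ into a fine-scale part $T$, which the noise will reproduce, and a smooth part $S$, which is too small to be detected.

7.1. *The splitting.* Let $\chi$ be smooth and even, with $0\le\chi\le1$, equal to $1$ on $[-1/2,1/2]$ and to $0$ outside $[-1,1]$. In case (b), and in case (a) with $q=2$, put
$$T=F\chi(\cdot/\delta).$$

In case (a) with $q=1$, let $b(x)=1/\mathrm B(H+\frac12,H+\frac12+2x)$, where $\mathrm B$ is the beta function. Define
$$\gamma_\infty(v)=\frac{\sigma_0}{2c_H}v^{H-1/2}\big[b(\Delta)(v/\delta)^{2\Delta}-b(0)\big],\qquad v>0,$$
and $\gamma_\infty(v)=0$ for $v\le0$. The beta integral shows that
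$$F(u)=\sigma_0c_H\int_0^{|u|}(|u|-v)^{H-1/2}\gamma_\infty(v)\,dv.$$
In this case we put
$$\gamma=\gamma_\infty\chi(\cdot/\delta),\qquad T(u)=\sigma_0c_H\int_0^{|u|}(|u|-v)^{H-1/2}\gamma(v)\,dv.\tag{13}$$
In all cases, $S=F-T$. Let $h(x)=1+|\log x|$.

**Lemma 1.** *The functions $S$ and $T$ are even and smooth away from $0$. Moreover $T(0)=0$, and $S=0$ on $[-\delta/2,\delta/2]$. For $0\le p\le4$,*
$$|S^{(p)}(u)|+|T^{(p)}(u)|\le C\Delta u^{2H-p}h(u/\delta),\qquad 0<u\le4,\tag{14}$$
$$|T^{(p)}(u)|\le C\Delta\delta^{H+1/2}u^{H-1/2-p},\qquad 2\delta\le u\le4.\tag{15}$$

*Proof.* For $0<u\le4$ we have $|(u/\delta)^{2\Delta}-1|\le C\Delta|\log(u/\delta)|$. Direct differentiation shows that $F$ satisfies the bound (14), and that
$$|\gamma_\infty^{(p)}(v)|\le C\Delta v^{H-1/2-p}h(v/\delta),\qquad 0<v\le4.\tag{16}$$
Multiplication by $\chi(\cdot/\delta)$ preserves these bounds. This settles the case $T=F\chi(\cdot/\delta)$.

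For (13), the function $\bar\gamma=\gamma_\infty-\gamma$ is smooth, vanishes on $(-\infty,\delta/2]$ and satisfies (16). For $u>0$,
$$S(u)=\sigma_0c_Hu^{H+1/2}\int_0^1(1-w)^{H-1/2}\bar\gamma(uw)\,dw.$$
By (16),
$$|\partial_u^p[\bar\gamma(uw)]|\le C\Delta u^{H-1/2-p}h(u/\delta)\,w^{H-1/2}h(w).$$
Differentiating under the integral proves (14) for $S$, and hence for $T=F-S$.

Finally, $\gamma$ is supported in $[0,\delta]$ and $\|\gamma\|_1\le C\Delta\delta^{H+1/2}$. Differentiating (13) for $u\ge2\delta$ gives (15). $\square$

7.2. *The noise.* Let $\Sigma_*$ denote the covariance matrix of the data under $\mathbb P_0$. In case (b), we take i.i.d. $\mathcal N(0,1)$ errors independent of $B$, so that $\Sigma_*=\Sigma_0$. In case (a), we construct Gaussian errors such that
$$(\Sigma_*)_{ij}=(\Sigma_0)_{ij}-T(t_i-t_j),\qquad \Sigma_*\ge\Sigma_0/2.\tag{17}$$

The norm $\|\alpha\|_{(s)}=\sum_l(1+|l|)^s|\alpha_l|$ is submultiplicative under convolution. Suppose that $G$ is an even sequence with $\|G\|_{(s)}\le1/4$. Then the binomial series for $\sqrt{1-G}$ converges in this algebra to an even sequence $\alpha$ with $\|\alpha\|_{(s)}\le2$. If the $\varepsilon_j$ are i.i.d. $\mathcal N(0,1)$ and independent of $B$, then
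$$\xi_i=\sum_l\alpha_l\varepsilon_{i+l}\qquad\text{satisfies}\qquad \operatorname{Cov}(\xi_i,\xi_j)=1_{\{i=j\}}-G_{i-j}.\tag{18}$$

*Exogenous noise* ($q=2$). Take $G_l=T(l/n)$. By (14), $|T|\le C\Delta\delta^{2H}$, and $T$ is supported in $[-\delta,\delta]$. Hence
$$\|G\|_{(s)}\le C\Delta\delta^{2H}m^{1+s}\le C\Delta\eta^{-2}m^s\le C\epsilon_0.$$
For small $\epsilon_0$ we may set $\zeta_i=\xi_i$. With $\mathcal F_j=\sigma(B;\ \varepsilon_k,k\le j)$ and $\theta_l=|\alpha_l|$, the model belongs to $\mathcal P_2(s)$. The matrix $(G_{i-j})$ has norm at most $1/4$, so (17) holds.

*Endogenous noise* ($q=1$). Let $Z_i=\int\gamma(u-t_i)\,dB_u$, and let $\vartheta_l$ be the $L^2$ norm of $\gamma$ on $((l-1)/n,l/n]$. By (16),
$$|\gamma(v)|\le C\Delta\delta^{H-1/2}(v/\delta)^{-(1-H)/2}1_{\{0<v\le\delta\}}.$$
Thus $\vartheta_l=0$ unless $1\le l\le m+1$, and in that range
$$\vartheta_l\le C\Delta\delta^{H-1/2}n^{-1/2}(l/m)^{-(1-H)/2}.$$
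Consequently,
$$\|\vartheta\|_{(s)}\le C\Delta\delta^{H-1/2}n^{-1/2}m^{1+s}\le C\Delta\eta^{-1}m^s\le C\epsilon_0,$$
which is at most $1/2$ for small $\epsilon_0$.

The covariances $G_l=\operatorname{Cov}(Z_0,Z_l)$ satisfy $|G_l|\le\sum_k\vartheta_k\vartheta_{k-l}$. Hence $\|G\|_{(s)}\le1/4$. With this $G$ in (18), set
$$\zeta_i=\xi_i-Z_i.$$
These errors are i.i.d. $\mathcal N(0,1)$. Let $\mathcal F_j$ be generated by the increments of $B$ before $t_j$ and by $(\varepsilon_k)_{k\le j}$, and put
$$\zeta_{i,l}=\alpha_l\varepsilon_{i+l}-\int_{t_{i+l-1}}^{t_{i+l}}\gamma(u-t_i)\,dB_u.$$
Then (en) holds, and A($s$) holds with $\theta_l=|\alpha_l|+\vartheta_l$.

By (1) and (13), for $i\ge0$,
$$\operatorname{Cov}(\zeta_i,X_t)=-T(t-t_i)1_{\{t>t_i\}}.$$
This gives the identity in (17). Since all the variables are jointly Gaussian, it also gives the independence claimed in Proposition 4.

For the inequality in (17), let $c\in\mathbb R^{n+1}$. Using $(x-z)^2\ge x^2/2-z^2$ and $\operatorname{Var}(\sum_i c_iZ_i)\le|c|^2/4$, we obtain
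$$c^\top\Sigma_*c\ge\tfrac12\operatorname{Var}\Big(\sum_ic_iX_{t_i}\Big)+|c|^2-2\operatorname{Var}\Big(\sum_ic_iZ_i\Big)\ge\tfrac12c^\top\Sigma_0c.$$

7.3. *The divergence.* For a positive definite matrix $\Sigma$, write
$$|x|_\Sigma=|\Sigma^{-1/2}x|,\qquad \|\mathsf E\|_\Sigma=\|\Sigma^{-1/2}\mathsf E\Sigma^{-1/2}\|_{\rm HS}.$$

**Lemma 2.** *Let $\Sigma\in\{\Sigma_0,\Sigma_1\}$ and $1/(2n)\le r\le2$. Let $f$ be smooth and supported in $[-2r,2r]$, with $|f^{(p)}|\le ar^{-p}$ for $0\le p\le4$. Then*
$$\big|(f(t_i)-f(0))_i\big|_\Sigma\le Car^{-H},$$
$$\big\|(f(t_i-t_j)-f(t_i)-f(-t_j)+f(0))_{ij}\big\|_\Sigma\le Car^{-2H-1/2}.$$

*Proof.* Let $H'$ be the Hurst parameter of $\Sigma$. The spectral representation of fractional Brownian motion gives $\Sigma=VV^*+\mathrm{Id}$, where
$$(Vw)_i=c'\int(e^{\mathrm it_iy}-1)|y|^{-H'-1/2}w(y)\,dy,\qquad w\in L^2(\mathbb R),$$
and $c'$ is bounded away from $0$. In particular, $\Sigma^{-1/2}V$ is a contraction.

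By Fourier inversion, the vector in the statement equals $Vw$ with $w=|y|^{H'+1/2}\hat f/(2\pi c')$. Since $|\hat f(y)|\le Car(1+r|y|)^{-4}$, we have $\|w\|_2\le Car^{-H'}$. This proves the first bound.

For the second, fix a smooth compactly supported function $\omega$ equal to $1$ on $[0,1]$. Let $U(t,t')=f(t-t')\omega(t')$. The matrix in the statement has entries
$$U(t_i,t_j)-U(t_i,0)-U(0,t_j)+U(0,0).$$
It is therefore the image under $V\otimes V$ of
$$(2\pi c')^{-2}|yy'|^{H'+1/2}\hat f(y)\hat\omega(y+y').$$
The squared $L^2(\mathbb R^2)$ norm of this function is at most
$$C\int|\hat f(y)|^2(1+|y|)^{4H'+2}\,dy\le Ca^2r^{-4H'-1}.\qquad\square$$

Let $\mathsf E=\Sigma_1-\Sigma_*$ and $\Sigma\in\{\Sigma_0,\Sigma_1\}$. We claim that
$$\|\mathsf E\|_\Sigma\le C\Delta\delta^{-1/2}.\tag{19}$$
In case (a), (12) and (17) give
$$\mathsf E_{ij}=\big[S(t_i)+S(t_j)-S(t_i-t_j)\big]+\big[T(t_i)+T(t_j)\big].\tag{20}$$
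In case (b) there is an additional term $-T(t_i-t_j)$. Since $\Sigma\ge\mathrm{Id}$, its norm is at most
$$C(nm)^{1/2}\Delta\delta^{2H}=C\Delta\delta^{-1/2}\,n\delta^{2H+1}\le C\Delta\delta^{-1/2}.$$
So it suffices to bound the two brackets in (20).

Put $r_k=2^k\delta$ and $\chi_k=\chi(\cdot/r_{k+1})-\chi(\cdot/r_k)$. The function $\chi_k$ is supported in $\{r_k/2\le|u|\le2r_k\}$. The functions $\chi_k$ with $1/(2n)\le r_k<2$ sum to one at every nonzero point of $n^{-1}\mathbb Z\cap[-1,1]$. We use only these indices.

By (14), Lemma 2 applies to $S\chi_k$ with $a=C\Delta r_k^{2H}(1+|k|)$. Moreover, $S\chi_k=0$ for $k<-1$. The first bracket in (20) therefore has norm at most
$$C\Delta\sum_{k\ge-1}(1+|k|)r_k^{-1/2}\le C\Delta\delta^{-1/2}.$$

For the second bracket, apply Lemma 2 to $T\chi_k$, using (14) for $k\le1$ and (15) for $k\ge2$. This gives
$$|(T(t_i))_i|_\Sigma\le C\Delta\sum_{k\le1}(1+|k|)r_k^H+C\Delta\delta^{H+1/2}\sum_{k\ge2}r_k^{-1/2}\le C\Delta\delta^H.$$
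Next, let $\delta_*=n^{-1/(2H+1)}$ and $f=\chi(\cdot/\delta_*)$. Write $1=f(t_i)-(f(t_i)-f(0))$. Using $\Sigma\ge\mathrm{Id}$ for the first term and Lemma 2 for the second, we get
$$|(1,\dots,1)|_\Sigma\le C(n\delta_*)^{1/2}+C\delta_*^{-H}\le C\delta_*^{-H}.$$
The second bracket thus has norm at most $C\Delta(\delta/\delta_*)^H$. This is at most $C\Delta\delta^{-1/2}$, because
$$\delta^{H+1/2}\le Cn^{-(2H+1)/(4H+4)}\le Cn^{-H/(2H+1)}=C\delta_*^H.$$
The middle inequality holds since $(2H+1)^2>4H(H+1)$. This proves (19).

Finally, let $x_k$ be the eigenvalues of $\Sigma_1^{-1/2}\Sigma_*\Sigma_1^{-1/2}$. Both laws are centered Gaussian, so the Cauchy–Schwarz inequality gives
$$\mathrm{KL}(\mathbb P_0,\mathbb P_1)+\mathrm{KL}(\mathbb P_1,\mathbb P_0)=\frac12\sum_k(x_k-1)(1-x_k^{-1})\le\frac12\|\mathsf E\|_{\Sigma_1}\|\mathsf E\|_{\Sigma_*}.$$
Since $\Sigma_*\ge\Sigma_0/2$, we have $\|\mathsf E\|_{\Sigma_*}\le2\|\mathsf E\|_{\Sigma_0}$. By (19), the right side is at most $C\Delta^2/\delta$. Proposition 4 follows. $\square$

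## REFERENCES

[1] Chen, D., Cheng, Y., Chong, C., Gentine, P., Jia, W., Monier, B. and Shen, S. (2022). Pre-averaging fractional processes contaminated by noise, with an application to turbulence. arXiv:2212.00867.

[2] Chong, C., Delerue, T. and Mies, F. (2022). Rate-optimal estimation of mixed semimartingales. arXiv:2207.10464.

[3] Giraitis, L., Robinson, P. M. and Samarov, A. (1997). Rate optimal semiparametric estimation of the memory parameter of the Gaussian time series with long-range dependence. *J. Time Ser. Anal.* **18** 49–60.

[4] Gloter, A. and Hoffmann, M. (2007). Estimation of the Hurst parameter from discrete noisy data. *Ann. Statist.* **35** 1947–1974.

[5] Hannan, E. J. (1973). Central limit theorems for time series regression. *Z. Wahrsch. Verw. Gebiete* **26** 157–170.

[6] Hurvich, C. M., Moulines, E. and Soulier, P. (2005). Estimating long memory in volatility. *Econometrica* **73** 1283–1328.

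[7] Jacod, J., Li, Y., Mykland, P. A., Podolskij, M. and Vetter, M. (2009). Microstructure noise in the continuous case: The pre-averaging approach. *Stochastic Process. Appl.* **119** 2249–2276.

[8] Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** 454–466.

[9] Li, Z. M. and Linton, O. (2022). A ReMeDI for microstructure noise. *Econometrica* **90** 367–389.

[10] Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. *Ann. Statist.* **24** 2477–2498.

[11] Szymanski, G. (2022). Optimal estimation of the rough Hurst parameter in additive noise. arXiv:2205.13035.

[12] Szymanski, G. and Takabatake, T. (2023). Asymptotic efficiency for fractional Brownian motion with general noise. arXiv:2311.18669.

[13] Wu, W. B. (2005). Nonlinear system theory: Another look at dependence. *Proc. Natl. Acad. Sci. USA* **102** 14150–14154.
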